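# A Short Proof of a Moreau–Rockafellar Type Theorem for Integral Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F(x)=\int_T f_t(x)\,d\mu(t)$ be finite at a point $z$ of a real Banach space $X$, where $\mu$ is a finite measure and either $T$ is countable or $X$ is separable. We give a short, self-contained proof of the inclusion
$$\partial^\uparrow F(z)\subseteq\int_T\partial^\uparrow f_t(z)\,d\mu(t)$$
of Chen and Lai, and of their equality in the regular case. The hypotheses are theirs: measurability, continuity at $z$, conditions on the domains of the directional derivatives, and one-sided integrable bounds on difference quotients, with null sets disregarded. The proof uses only Fatou's lemma, the Hahn–Banach theorem and the scalar Radon–Nikodym theorem. In particular it does not use the Ioffe–Levin theorem.

2020 MSC: 49J52, 28B20, 46N10

Key words: generalized gradient, integral functional, pseudo Lipschitzian integrand, regularity.

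## 1. Introduction

Throughout, $X$ is a real Banach space with dual $X^*$ and open unit ball $B$, and $(T,\Sigma,\mu)$ is a measure space with $0<\mu(T)<\infty$. The functions $f_t:X\to\mathbb R\cup\{+\infty\}$ are finite at $z\in X$, and $t\mapsto f_t(x)$ is measurable for each $x$. We suppose that
$$F(x)=\int_T f_t(x)\,d\mu(t)\tag{1.1}$$
is finite at $z$. An integral is taken to be $+\infty$ whenever the positive part of its integrand is not summable. Our subject is the inclusion
$$\partial^\uparrow F(z)\subseteq\int_T\partial^\uparrow f_t(z)\,d\mu(t)\tag{1.2}$$
between generalized gradients in the sense of Rockafellar.

In 1965, Strassen [10, Theorem 1] treated continuous sublinear integrands on a separable space. In 1972, Ioffe and Levin [7] obtained a formula for convex integrands, in which the normal cone to the domain appears as an extra term. Rockafellar [8] dealt with finite sums of directionally Lipschitzian functions, and Clarke [3] with integrably Lipschitz integrands. In 1996, Chen and Lai [2, Theorem 3.1] established (1.2) for pseudo Lipschitzian integrands, under the assumptions recalled in Section 3. Later estimates for nonconvex integrands on separable Asplund spaces are in [5], and recent results on Lebesgue spaces are in [6].

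The argument of [2] bounds $F^\uparrow(z;\cdot)$ by a convex integral functional and then quotes the Ioffe–Levin theorem, which supplies the subgradients of the $f_t$ and carries most of the difficulty. A modern proof of that convex formula, in greater generality, is given by Correa, Hantoute and Pérez-Aros [4, Theorem 2]. It starts from an approximate formula proved in another paper, takes the limit of a net in a product of balls of $(L^\infty)^*$, and splits this limit into summable and singular parts.

Here the subgradients are constructed directly. One Hahn–Banach extension turns a subgradient of $F$ into a finitely additive set function with values in $X^*$. This set function is dominated by a single positive scalar one, and after a set of small measure is removed it has a bounded density. No approximate formula, weak\* compactness, dual of $L^\infty$, conjugate function or measurable selection theorem is needed. Moreover, one argument covers countable $T$ and separable $X$, and one estimate covers interior and boundary directions.

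The ingredients have the following sources. The use of Fatou's lemma comes from [3] and [2], and Proposition 2.1 is essentially Rockafellar's [9]. Extending a functional to simple functions and then taking densities is Strassen's method. Removing small sets is the idea behind the Yosida–Hewitt decomposition [11] and the biting lemma [1]. The passage through a countable dense set is standard (cf. [4]), and the absorption of the normal cone term goes back to [7]. What this note adds is a short way of combining them.

Section 2 contains the facts about a single function that we need. Section 3 states and proves the theorem. Section 4 shows that its analogue for subspaces of $L^\infty(T;X)$, as stated in [2], fails.

## 2. Directional Derivatives and Generalized Gradients

Let $\varphi:X\to[-\infty,+\infty]$ be finite at $z$. Rockafellar's ***generalized directional derivative*** is
$$\varphi^\uparrow(z;v)=\sup_{\varepsilon>0}\ \limsup_{\substack{(y,\alpha)\to(z,\varphi(z))\\ \alpha\ge\varphi(y),\ \lambda\downarrow0}}\ \inf_{d\in v+\varepsilon B}\frac{\varphi(y+\lambda d)-\alpha}{\lambda},\tag{2.1}$$
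and the ***generalized gradient*** is
$$\partial^\uparrow\varphi(z)=\{\zeta\in X^*\mid \langle\zeta,v\rangle\le\varphi^\uparrow(z;v)\text{ for all }v\in X\}.$$
The choice $(y,\alpha)=(z,\varphi(z))$ in (2.1) shows that
$$\varphi^-(z;v):=\liminf_{w\to v,\ \lambda\downarrow0}\frac{\varphi(z+\lambda w)-\varphi(z)}{\lambda}\le\varphi^\uparrow(z;v).\tag{2.2}$$
The function $\varphi$ is ***regular*** at $z$ if (2.2) is an equality for every $v$.

**Proposition 2.1.** (cf. [9, Theorems 2 and 3]) *Let $\varphi$ be finite and continuous at $z$. Put $p=\varphi^\uparrow(z;\cdot)$ and suppose that $p(0)=0$.*

(a) *The function $p$ is sublinear, with values in $\mathbb R\cup\{+\infty\}$.*

(b) *Let $U\subseteq X$ be open, $r>0$ and $\kappa\in\mathbb R$. Suppose that $\varphi(x+\lambda u)\le\varphi(x)+\lambda\kappa$ for all $x\in z+rB$, $u\in U$ and $\lambda\in(0,r)$. Then for all $v\in X$, $u\in U$ and $s>0$,*
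$$p(v+su)\le\limsup_{y\to z,\ \lambda\downarrow0}\frac{\varphi(y+\lambda(v+su))-\varphi(y)}{\lambda}\le p(v)+s\kappa.\tag{2.3}$$

***Proof.*** By continuity we may put $\alpha=\varphi(y)$ in (2.1). Hence, for real $\beta$, we have $p(v)\le\beta$ if and only if, for each $\varepsilon>0$, all $y$ near $z$ and all small $\lambda>0$ admit a $d$ with
$$d\in v+\varepsilon B,\qquad\varphi(y+\lambda d)\le\varphi(y)+\lambda(\beta+\varepsilon).\tag{2.4}$$

(a). This criterion shows that $p$ is positively homogeneous and has closed sublevel sets. So $p(v)=-\infty$ would force $p(0)=-\infty$. Applying (2.4) for $v$ at $y$, and then for $v'$ at $y+\lambda d$, gives $p(v+v')\le p(v)+p(v')$.

(b). The first inequality is immediate from (2.1). For the second, let $\beta=p(v)<\infty$, take $\varepsilon$ so small that $u+(\varepsilon/s)B\subseteq U$, and choose $d$ by (2.4). Then $u'=u+(v-d)/s$ lies in $U$. For $y$ near $z$ and small $\lambda$,
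$$\varphi(y+\lambda(v+su))=\varphi(y+\lambda d+\lambda su')\le\varphi(y+\lambda d)+\lambda s\kappa\le\varphi(y)+\lambda(\beta+\varepsilon+s\kappa).$$
Now let $\varepsilon\downarrow0$. Q.E.D.

## 3. Integral Functionals on $X$

We write $p_t=f_t^\uparrow(z;\cdot)$, and $\operatorname{Dom}$ denotes the set where a function is less than $+\infty$. The assumptions below are those of [2].

**Assumption 3.1.**

(i) For each $v\in X$, the function $t\mapsto p_t(v)$ is measurable.

(ii) Each $f_t$ is continuous at $z$.

(iii) $p_t(0)=0$ for all $t$, and some $v_0\in X$ belongs to $\operatorname{Int}\operatorname{Dom}p_t$ for all $t$.

**Definition 3.1.** The integrand is ***locally pseudo Lipschitzian*** at $z$ in the direction $w$ if there are $r>0$ and $k\in L^1(\mu)$ such that, for almost all $t$,
$$f_t(x+\lambda u)\le f_t(x)+\lambda k(t)\qquad\text{for all }x\in z+rB,\ u\in w+rB,\ \lambda\in(0,r).\tag{3.1}$$

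The bound $K_1(t)\|u\|+K_2(t)$ used in [2] gives (3.1) with $k=(\|w\|+r)K_1+K_2$. Put
$$g(v)=\int_Tp_t(v)\,d\mu(t),\qquad N=\{\eta\in X^*\mid\langle\eta,v\rangle\le0\text{ for all }v\in\operatorname{Dom}g\}.$$

**Assumption 3.2.** Either $N=\{0\}$, or there is a set $S$ of positive measure such that $\operatorname{Dom}p_t=\operatorname{Dom}g$ for $t\in S$.

**Theorem 3.1.** (Chen and Lai) *Let Assumptions 3.1 and 3.2 hold, and let $T$ be countable or $X$ separable. Suppose that*

(P) *the integrand is locally pseudo Lipschitzian at $z$ in every direction that belongs to $\operatorname{Int}\operatorname{Dom}p_t$ for almost all $t$.*

*Then*
$$\partial^\uparrow F(z)\subseteq\int_T\partial^\uparrow f_t(z)\,d\mu(t).\tag{3.2}$$
*Suppose in addition that each $f_t$ is regular at $z$, and that for some $\bar\lambda>0$ and $K_3,K_4\in L^1(\mu)$,*
$$\frac{f_t(z+\lambda v)-f_t(z)}{\lambda}\ge K_3(t)\|v\|+K_4(t)\qquad\text{for all }t\in T,\ v\in X,\ \lambda\in(0,\bar\lambda].\tag{3.3}$$
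*Then $F$ is regular at $z$ and (3.2) is an equality.*

**Remark 3.1.** The right side of (3.2) is the set of all $\zeta\in X^*$ for which one can choose $\zeta_t\in\partial^\uparrow f_t(z)$, for almost all $t$, so that $\langle\zeta_t,v\rangle$ is summable with integral $\langle\zeta,v\rangle$ for every $v\in X$.

**Remark 3.2.** The wording of (P) in [2], with "for all $t$", has two readings. If it applies to the interior directions of each $p_t$, it implies (P). If it applies only to the directions common to all $t$, then null sets must be disregarded, as they are in the proof in [2], and it becomes (P). Example 3.1 shows that the theorem would otherwise be false.

***Proof of Theorem 3.1.*** Let $r$ and $k$ be given by (3.1) for the direction $v_0$, and put $U=v_0+rB$. After discarding a null set, Proposition 2.1 applies to every $f_t$ with $\kappa=k(t)$. Thus $p_t$ is sublinear, and for all $v\in X$ and $s>0$,
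$$p_t\le p_t(v)+sk(t)\quad\text{on the open set }v+sU.\tag{3.4}$$
In particular, $p_t\le k(t)$ on $U$.

**Step 1: $F^\uparrow(z;\cdot)\le g$.** Let $g(v)<\infty$, $s>0$ and $w=v+sv_0$. By (3.4), $w\in\operatorname{Int}\operatorname{Dom}p_t$ for almost all $t$, so (P) applies to $w$.

Take $(y_n,\alpha_n)\to(z,F(z))$ with $F(y_n)\le\alpha_n$, and $\lambda_n\downarrow0$. Since $F(y_n)<\infty$, the quotients
$$q_n(t)=\frac{f_t(y_n+\lambda_nw)-f_t(y_n)}{\lambda_n}$$
are defined almost everywhere. By (P), they have a common summable majorant for large $n$. Fatou's lemma and (2.3) give
$$\limsup_n\frac{F(y_n+\lambda_nw)-\alpha_n}{\lambda_n}\le\limsup_n\int_Tq_n\,d\mu\le g(v)+s\int_Tk\,d\mu.$$
For each $\varepsilon>0$ and all small $s$, we may take $d=w$ in (2.1). Letting $s\downarrow0$ yields $F^\uparrow(z;v)\le g(v)$.

Now fix $\zeta\in\partial^\uparrow F(z)$. By Step 1, $\zeta\le g$.

**Step 2: extension to simple functions.** For a measurable $u:T\to X$ with finitely many values, define
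$$H(u)=\inf_{v\in X}\Big\{\int_Tp_t(u(t)+v)\,d\mu(t)-\langle\zeta,v\rangle\Big\}.$$
We have $H(u)<\infty$, because $u(t)+sv_0\in sU$ for all $t$ once $s$ is large. Also $H$ is subadditive and positively homogeneous, and $H(0)=0$ since $\zeta\le g$. From $0\le H(u)+H(-u)$ we see that $H$ is real valued.

The Hahn–Banach theorem gives a linear functional $\Lambda\le H$. For $A\in\Sigma$ and $v\in X$, put $\langle\nu(A),v\rangle=\Lambda(1_Av)$. Then $\nu$ is finitely additive, and
$$\langle\nu(A),v\rangle\le\int_Ap_t(v)\,d\mu(t),\qquad\nu(T)=\zeta.\tag{3.5}$$
The inequality comes from using the vector $0$ in the infimum defining $H(1_Av)$. Using $-v$ in the infimum defining $H(1_Tv)$ gives $\nu(T)\le\zeta$, and equality follows by linearity.

Applying (3.5) to the vectors of $U$, we find that $\nu(A)\in X^*$ and
$$r\|\nu(A)\|\le m(A):=\int_Ak\,d\mu-\langle\nu(A),v_0\rangle.\tag{3.6}$$
So $m$ is a finite, nonnegative, finitely additive set function.

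**Step 3: removal of small sets.** Let $R_0=T$. For $j\ge1$, take a maximal disjoint family of measurable sets $A\subseteq R_{j-1}$ with $m(A)>j\mu(A)$, and let $R_j$ be its union. The numbers $m(A)$ are positive and their sum is at most $m(T)$. Hence the family is countable and
$$\mu(R_j)\le m(T)/j.$$
The disjoint sets $T_j=R_{j-1}\setminus R_j$ therefore cover almost all of $T$. By maximality and (3.6),
$$r\|\nu(A)\|\le m(A)\le j\mu(A)\qquad\text{for all measurable }A\subseteq T_j.\tag{3.7}$$

**Step 4: the density.** By (3.7), $\langle\nu(\cdot),v\rangle$ is countably additive and absolutely continuous on each $T_j$. Let $h_v$ be the function that agrees on each $T_j$ with its Radon–Nikodym density. For fixed $v,v'\in X$, we have almost everywhere
$$h_{v+v'}=h_v+h_{v'},\qquad|h_v|\le(j/r)\|v\|\ \text{ on }T_j,\qquad h_v(t)\le p_t(v).\tag{3.8}$$
The last relation follows from (3.5) with $A=\{t\in T_j\mid p_t(v)<h_v(t)\}$.

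Let $Q=X$ if $T$ is countable, and otherwise let $Q$ be a countable dense additive subgroup of $X$. In both cases the exceptional sets in (3.8), for $v,v'\in Q$, have a null union. Indeed, when $T$ is countable, any union of subsets of $T$ is the union of countably many of them.

For $t$ outside a null set, the map $v\mapsto h_v(t)$ is thus additive and Lipschitz on $Q$, so it extends to some $\zeta_t\in X^*$. Put $\zeta_t=0$ on the null set. By density of $Q$, the function $t\mapsto\langle\zeta_t,v\rangle$ is measurable for every $v\in X$, and
$$\int_{T_j}\langle\zeta_t,v\rangle\,d\mu(t)=\langle\nu(T_j),v\rangle.\tag{3.9}$$
For almost all $t$ we have $\zeta_t\le p_t$ on $Q$. Since $Q$ is dense in $v+sU$, (3.4) then gives $\langle\zeta_t,v+sv_0\rangle\le p_t(v)+sk(t)$ for all $v\in X$ and $s>0$. Letting $s\downarrow0$, we obtain $\zeta_t\in\partial^\uparrow f_t(z)$.

**Step 5: the remainder.** Since $\zeta_t\le k(t)$ on $U$, we have $r\|\zeta_t\|\le k(t)-\langle\zeta_t,v_0\rangle$ almost everywhere. By (3.9), the right side has integral $\sum_jm(T_j)\le m(T)$. Hence every $\langle\zeta_t,v\rangle$ is summable, and
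$$\langle\eta,v\rangle=\langle\zeta,v\rangle-\int_T\langle\zeta_t,v\rangle\,d\mu(t)$$
defines an element $\eta\in X^*$. Now $\zeta=\nu(T_1)+\dots+\nu(T_n)+\nu(R_n)$. So for $v\in\operatorname{Dom}g$, (3.9) and (3.5) give
$$\langle\eta,v\rangle=\lim_n\langle\nu(R_n),v\rangle\le\lim_n\int_{R_n}\max\{p_t(v),0\}\,d\mu(t)=0.$$
Thus $\eta\in N$.

If $N=\{0\}$, then (3.2) is proved. Otherwise, replace $\zeta_t$ by $\zeta_t+\eta/\mu(S)$ for $t\in S$. This functional is still at most $p_t$, because $\eta\le0$ on $\operatorname{Dom}p_t=\operatorname{Dom}g$. The new family has integral $\zeta$, and (3.2) follows.

**Step 6: the regular case.** Let $w_n\to v$ and $\lambda_n\downarrow0$. By (3.3), the quotients $(f_t(z+\lambda_nw_n)-f_t(z))/\lambda_n$ have a common summable minorant for large $n$. Fatou's lemma and the regularity of the $f_t$ give $g(v)\le F^-(z;v)$. Together with (2.2) and Step 1,
$$g(v)\le F^-(z;v)\le F^\uparrow(z;v)\le g(v).$$
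So $F$ is regular at $z$ and $F^\uparrow(z;\cdot)=g$. Every element of the right side of (3.2) is at most $g$, and therefore belongs to $\partial^\uparrow F(z)$. Q.E.D.

Assumption 3.2 was used only at the end of Step 5, so we have also proved the following.

**Corollary 3.2.** *If Assumption 3.1 and* (P) *hold, and $T$ is countable or $X$ is separable, then*
$$\partial^\uparrow F(z)\subseteq\int_T\partial^\uparrow f_t(z)\,d\mu(t)+N.$$

**Example 3.1.** Let $T=[0,1]$ with Lebesgue measure, $X=\mathbb R$ and $z=0$, and write $x^+=\max\{x,0\}$. Put $f_0(x)=\sqrt{x^+}$, and for $t>0$ let $f_t$ be the characteristic function of $(t,\infty)$.

Then $p_t\equiv0$ for $t>0$, while $p_0$ equals $0$ on $(-\infty,0]$ and $+\infty$ elsewhere. Assumptions 3.1 and 3.2 hold, with $N=\{0\}$. The directions lying in $\operatorname{Int}\operatorname{Dom}p_t$ for *every* $t$ are the negative ones. They satisfy (3.1) with $k=0$, since each $f_t$ is nondecreasing.

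However, $F(x)=x^+$ near $0$. So $\partial^\uparrow F(0)=[0,1]$, whereas the right side of (3.2) is $\{0\}$. Null sets must therefore be disregarded in (P).

## 4. Integral Functionals on Subspaces of $L^\infty(T;X)$

Theorem 4.1 of [2] asserts the analogue of (3.2) for $F(x)=\int_Tf_t(x(t))\,d\mu(t)$ on a closed subspace $Y$ of $L^\infty(T;X)$, under the corresponding assumptions. We make no such claim, because that statement is false as it stands.

**Example 4.1.** Let $T=[0,1]$ with Lebesgue measure, $X=\mathbb R$, $Y=C[0,1]$ and $z=0$, and let $f_t(x)=\sqrt{x^+}$ for all $t$. Then $\operatorname{Dom}p_t=\operatorname{Dom}g=(-\infty,0]$, and (3.1) holds with $k=0$ in every negative direction. So the hypotheses of [2, Theorem 4.1] are satisfied.

Since $F\ge0=F(0)$, we have $F^-(0;v)\ge0$ for all $v\in Y$. If $v(0)>0$, then $F(w)$ is bounded away from $0$ for $w$ near $v$, and $F(\lambda w)=\sqrt\lambda\,F(w)$ gives $F^-(0;v)=+\infty$. By (2.2), the evaluation $v\mapsto v(0)$ belongs to $\partial^\uparrow F(0)$. But it is not of the form $v\mapsto\int_0^1\zeta_t\,v(t)\,dt$ with $\zeta_t$ summable.
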